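\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm,geometry,hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bA}{\bm{A}}
\newcommand{\bD}{\bm{D}}
\newcommand{\bH}{\bm{H}}
\newcommand{\bK}{\bm{K}}
\newcommand{\bQ}{\bm{Q}}
\newcommand{\bR}{\bm{R}}
\newcommand{\bT}{\bm{T}}
\newcommand{\bP}{\bm{P}_1}
\newcommand{\bG}{\bm{G}_0}
\newcommand{\bW}{\tilde{\bm{W}}_B}
\newcommand{\Ttr}{T_{\mathrm{tr}}}
\newcommand{\Tsp}{T_{\mathrm{sp}}}
\newcommand{\uin}{u_{\mathrm{in}}}
\newcommand{\uout}{u_{\mathrm{out}}}
\newcommand{\Rab}{\bm{R}_{\mathrm{abs}}}
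\newcommand{\dd}{\,\mathrm{d}}

\title{A sharp time horizon for the stability analysis of distributed port-Hamiltonian systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gernandt and Roschkowski characterized exponential stability of first-order port-Hamiltonian (pH) systems on an interval by a boundary energy inequality on some unspecified time horizon. We show that the horizon can be fixed in advance, independently of the dissipative boundary conditions and of the interior damping. Let the Hamiltonian density have bounded variation or, more generally, satisfy condition (B) of Trostorff and Waurick. Then the system is exponentially stable if and only if the semigroup has norm less than one at the total travel time of the characteristics, and if and only if the energy inequality holds on this horizon. The norm at that time is bounded explicitly. For densities that are only measurable, bounded and coercive, the norm test is valid at every time beyond $2\pi$ times an upper density of eigenfrequencies, provided that this number is finite. Both thresholds are exact for stable systems with one boundary damper and no interior damping. A vibrating string with H\"older continuous coefficients shows that the second threshold can be arbitrarily larger than the first.
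\end{abstract}

\section{Introduction}

Transmission lines, Timoshenko beams and networks of strings can be modeled as distributed port-Hamiltonian (pH) systems, see \cite{JZ}. These are systems in $L^2([a,b],\CC^n)$ of the form
\begin{equation}\label{pH}
\begin{split}
\tfrac{\partial}{\partial t}x(t,\zeta)&=\bigl(\bP\tfrac{\partial}{\partial\zeta}+\bG(\zeta)\bigr)(\bH(\zeta)x(t,\zeta)),\qquad x(0,\zeta)=x_0(\zeta),\\
0&=\bW\begin{pmatrix}(\bH x)(t,b)\\(\bH x)(t,a)\end{pmatrix},
\end{split}
\end{equation}
with Hamiltonian density $\bH$ and boundary matrix $\bW$. Under Assumption~\ref{ass} below, which is in force throughout, the solutions are given by a contraction semigroup $(\bT(t))_{t\ge0}$.

Strict dissipation at one end-point implies exponential stability if $\bH$ is continuously differentiable \cite{VZLM,JZ} or of bounded variation \cite{Sch}, but it is not necessary. For skew-Hermitian $\bG$ there are characterizations in the frequency domain. Trostorff and Waurick \cite{TW} obtained one under a boundedness condition \eqref{B} on fundamental matrices, and Kuettler and Waurick \cite{KW} recently obtained one for all measurable densities. In the time domain, Gernandt and Roschkowski \cite{GR} proved for $\bH\in C^1$ that exponential stability holds if and only if, for \emph{some} horizon $T$, the energy lost up to time $T$ dominates the energy seen at an end-point during a long enough window. We recall their result as Theorem~\ref{thm:GR}. It gives no bound on $T$, so the failure of the inequality on a given horizon allows no conclusion. The criteria of \cite{TW,KW} do not specify a horizon either.

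In the present work we determine the horizon. It is governed by two numbers $\Ttr\le\Tsp$ that depend only on $\bP$ and $\bH$. The first is the sum of the travel times of the $n$ characteristics through $[a,b]$. The second is $2\pi$ times the upper uniform density of the eigenfrequencies of the undamped periodic problem. We obtain
\begin{itemize}
\item[(i)] under \eqref{B}, and thus for all $\bH$ of bounded variation, that exponential stability is equivalent to $\|\bT(\Ttr)\|<1$ and to the inequality of \cite{GR} with $T=\Ttr$, together with an explicit bound for $\|\bT(\Ttr)\|$ and without any restriction on the length of the window (Theorem~\ref{thm:main});
\item[(ii)] for measurable $\bH$ with $\Tsp<\infty$ and any $t>\Tsp$, that exponential stability is equivalent to $\|\bT(t)\|<1$ (Theorem~\ref{thm:rough});
\item[(iii)] for skew-Hermitian $\bG$ and boundary dissipation of rank $r$, that $\|\bT(t)\|=1$ for all $t<\Tsp/r$; for such systems $\Tsp<\infty$ is thus necessary for exponential stability, and the thresholds in (i) and (ii) are exact when $r=1$ (Theorem~\ref{thm:short});
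\item[(iv)] exponentially stable strings with H\"older continuous $\bH$, $\Ttr=2$ and arbitrarily large $\Tsp$, so that \eqref{B} cannot be dropped from (i) (Proposition~\ref{prop:string}).
\end{itemize}

The model for (i) is Pt\'ak's theorem \cite{Pt} that a contraction $Z$ on $\CC^N$ has spectral radius less than one if and only if $\|Z^N\|<1$. As in Sz.-Nagy's treatment \cite{SN} of the related extremal problem, we estimate the norm by means of an inner function that annihilates the operator. Thresholds of a similar kind are familiar from control theory. Twice the total length appears for networks of strings in \cite{DZ}, and $2\pi$ times an upper density appears in Ingham--Beurling theorems \cite{BKL}. Optimal control times are known for the wave equation on graphs \cite{ADJL} and for several classes of diagonal hyperbolic systems \cite{HO}. Our results require neither a diagonalization of $\bP\bH$ nor a special form of the boundary conditions, and (i) includes the critical time itself.

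The paper is organized as follows. Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:trace} develops a method based on the trace of the real part of the resolvent. The main theorems are proved in Section~\ref{sec:main} and applied to strings in Section~\ref{sec:strings}. Section~\ref{sec:concl} concludes.

\section{Notations and preliminaries}\label{sec:prelim}

We write $\lambda=y+i\omega$ for complex numbers, $\CC_\pm=\{\pm\re\lambda>0\}$, and $\mathsf P_y(\omega)=y/(\pi(y^2+\omega^2))$ for the Poisson kernel. The trace norm and the Hilbert--Schmidt norm are $\|\cdot\|_1$ and $\|\cdot\|_2$. The Hardy spaces of $\CC_-$ are denoted by $\mathcal H^p$, and $h\in\mathcal H^p$ is identified with its boundary function $\omega\mapsto h(i\omega)$. In the variable $\omega$ these are the usual Hardy spaces of the upper half-plane \cite{Ga}. Constants $C$ may change from line to line.

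\begin{assumption}\label{ass}
The coefficients of \eqref{pH} satisfy the following.
\begin{itemize}
\item[\rm(a)] $\bW\in\CC^{n\times2n}$ has rank $n$ and $\bW\diag(\bP^{-1},-\bP^{-1})\bW^*\ge0$.
\item[\rm(b)] $\bH$ is measurable and Hermitian with $c_0\bm1_n\le\bH(\zeta)\le c_1\bm1_n$ for some $c_0,c_1>0$.
\item[\rm(c)] $\bP$ is Hermitian and invertible, and $\bG\in L^\infty([a,b],\CC^{n\times n})$ satisfies $\bG+\bG^*\le0$.
\end{itemize}
\end{assumption}

Real systems are included by complexification. Let $\X=L^2([a,b],\CC^n)$ with $\langle f,g\rangle=\frac12\int_a^bg^*\bH f\dd\zeta$. We always put $u=\bH x$. The operator $\bA x=\bP u'+\bG u$, defined for those $x$ for which $u\in H^1$ satisfies the boundary condition, generates a contraction semigroup $(\bT(t))_{t\ge0}$ on $\X$. This follows from \cite[Theorem~7.2.4]{JZ} by a bounded dissipative perturbation. We write $\bR(\lambda)=(\lambda-\bA)^{-1}$. By the Gearhart--Pr\"uss theorem \cite{EN}, the semigroup is exponentially stable if and only if $\bR$ exists and is bounded on $i\R$.

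Write $\bP=\bQ_+^2-\bQ_-^2$ with $\bQ_\pm\ge0$ and $\bQ_+\bQ_-=0$, and set
\[
\uin=\bQ_+u(b)+\bQ_-u(a),\qquad \uout=\bQ_-u(b)+\bQ_+u(a).
\]
This is an invertible change of the boundary variables, and every $u\in H^1$ satisfies
\begin{equation}\label{balance}
2\re\langle\bP u'+\bG u,x\rangle=\tfrac12\bigl(\|\uin\|^2-\|\uout\|^2\bigr)+\re\int_a^bu^*\bG u\dd\zeta .
\end{equation}
If the boundary condition is written as $W_1\uin=W_2\uout$, then (a) says that $W_1W_1^*\ge W_2W_2^*$ and that $W_1$ is invertible. Hence it reads $\uin=\bK\uout$ with a contraction $\bK$, cf.\ \cite{TW}. We call $r=\operatorname{rank}(\bm1_n-\bK^*\bK)$ the \emph{number of dampers}. The choice $\bK=\bm1_n$ gives the \emph{periodic} condition $u(a)=u(b)$, and $\bK=0$ is called \emph{absorbing}.

Let $\Phi_\lambda$ be the fundamental matrix of
\begin{equation}\label{ode}
u'=\bP^{-1}(\lambda\bH^{-1}-\bG)u
\end{equation}
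with $\Phi_\lambda(a)=\bm1_n$. With $\bW=(W_b\ \ W_a)$ we put
\[
\bD(\lambda)=W_b\Phi_\lambda(b)+W_a,\qquad\Delta(\lambda)=\det\bD(\lambda).
\]
By Gronwall's lemma, $\Delta$ is entire and of exponential type. The condition of \cite{TW} is
\begin{equation}\label{B}
\sup_{\omega\in\R}\ \sup_{\zeta\in[a,b]}\|\Psi_\omega(\zeta)\|<\infty,\tag{B}
\end{equation}
where $\Psi_\omega$ denotes $\Phi_{i\omega}$ for $\bG=0$. Since $|\det\Psi_\omega|=1$, Gronwall's lemma applied to $\Psi_\omega^{-1}\Phi_{y+i\omega}$ shows that under \eqref{B}, for every $\bG$,
\begin{equation}\label{strip}
\|\Phi_\lambda(\zeta)\|+\|\Phi_\lambda(\zeta)^{-1}\|\le C,\qquad|\re\lambda|\le1,\ \zeta\in[a,b].
\end{equation}

\begin{remark}
Condition \eqref{B} holds if $\bH$ has bounded variation \cite{TW}. Indeed, for a step function $\bH$ and $u=\Psi_\omega v$, the quantity $u^*\bH^{-1}u$ changes only at the jumps. This gives $\|\Psi_\omega\|^2\le(c_1/c_0)\exp(c_1\operatorname{Var}\bH^{-1})$, and the bound extends by approximation. If $\bP$ is definite, then \eqref{B} holds for all measurable $\bH$, because $u^*\bP u$ is constant.
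\end{remark}

The eigenvalues $\mu_1(\zeta),\dots,\mu_n(\zeta)$ of $\bP\bH(\zeta)$ are real and nonzero. The \emph{total travel time} is
\[
\Ttr=\int_a^b\sum_{j=1}^n\frac{\mathrm d\zeta}{|\mu_j(\zeta)|}=\int_a^b\|\bH^{-1/2}\bP^{-1}\bH^{-1/2}\|_1\dd\zeta .
\]
Let $\bA_0$ be the operator with $\bG=0$ and the periodic condition. It is skew-adjoint with compact resolvent. Let $i\omega_j$ be its eigenvalues, repeated according to multiplicity, and let $N(L)$ be the supremum of the number of $\omega_j$ in a closed interval of length $L$. Since $N$ is subadditive, we can define the \emph{spectral time}
\[
\Tsp=2\pi\lim_{L\to\infty}\frac{N(L)}L\in[0,\infty].
\]

The energy inequality we are concerned with is
\begin{equation}\label{E}
\|x(T)\|_\X^2-\|x_0\|_\X^2\le-k\int_\sigma^\tau\|(\bH x)(t,\delta)\|^2\dd t\quad\text{for all }x_0\in D(\bA),
\end{equation}
where $x(t)=\bT(t)x_0$. In \cite{GR} the integrand is $(x^*\bH x)(t,\delta)$, which for continuous $\bH$ only changes $k$.

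\begin{theorem}[{\cite[Theorem~2]{GR}}]\label{thm:GR}
Let the coefficients be real, $\bG$ constant, $\bH\in C^1$ and $\gamma\bH\ge\pm\bP^{-1}$. Then $(\bT(t))_{t\ge0}$ is exponentially stable if and only if \eqref{E} holds for some $k>0$, $\delta\in\{a,b\}$ and $0<\sigma<\tau<T$ with $\tau-\sigma>2\gamma(b-a)$.
\end{theorem}

\section{A trace method}\label{sec:trace}

Our analysis rests on the functions
\[
p(\lambda)=\tr\bigl(\bR(\lambda)+\bR(\lambda)^*\bigr),\qquad
d(\lambda)=\Delta(\lambda)\exp\Bigl(-\frac\lambda2\int_a^b\tr(\bP^{-1}\bH^{-1})\dd\zeta\Bigr).
\]
They are linked by a trace formula of the type known for perturbation determinants \cite{GK}.

\begin{proposition}\label{prop:trace}
The resolvent set of $\bA$ is $\{\Delta\ne0\}$. On this set $\bR$ is Hilbert--Schmidt, $\bR+\bR^*$ is of trace class, both are smooth in the respective norms, and
\begin{equation}\label{trace}
p=2\re(d'/d).
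\end{equation}
Moreover, $p(\lambda)\ge2y\|\bR(\lambda)\|_2^2$ for $\lambda=y+i\omega\in\CC_+$.
\end{proposition}

\begin{proof}
Zeros of $\Delta$ are eigenvalues. If $\Delta(\lambda)\neq0$, variation of constants gives $(\bH\bR(\lambda)f)(\zeta)=\int_a^b\cG(\zeta,s)f(s)\dd s$ with the bounded kernel
\begin{equation}\label{green}
\cG(\zeta,s)=\Phi_\lambda(\zeta)\bigl[\bD(\lambda)^{-1}W_b\Phi_\lambda(b)-1_{\{s<\zeta\}}\bm1_n\bigr]\Phi_\lambda(s)^{-1}\bP^{-1}.
\end{equation}
Thus $\bR(\lambda)$ is unitarily equivalent to the Hilbert--Schmidt operator $\bH^{-1/2}\cG\bH^{-1/2}$ on the unweighted space $L^2$. By the resolvent identity, $\bR$ is holomorphic in $\|\cdot\|_2$, and $\bR(\lambda)-\bR(1)=(1-\lambda)\bR(\lambda)\bR(1)$ is holomorphic in $\|\cdot\|_1$.

Let $y>0$. Dissipativity gives $\bR+\bR^*\ge2y\bR^*\bR$, which implies the last assertion. The kernel $\mathcal K(\zeta,s)=\cG(\zeta,s)+\cG(s,\zeta)^*$ therefore defines a nonnegative operator. It extends continuously to the diagonal, because the two jumps cancel, and
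\[
\mathcal K(\zeta,\zeta)=\cG(\zeta,\zeta+)+\cG(\zeta,\zeta+)^*-\bP^{-1}.
\]
Inserting the uniformly convergent Mercer expansion of $\mathcal K$, we see that $\bR+\bR^*$ is of trace class with $p(\lambda)=\int_a^b\tr(\bH^{-1}\mathcal K(\zeta,\zeta))\dd\zeta$. On the other hand, $\partial_\lambda\Phi_\lambda(b)=\Phi_\lambda(b)\int_a^b\Phi_\lambda^{-1}\bP^{-1}\bH^{-1}\Phi_\lambda\dd\zeta$, so
\[
\Delta'/\Delta=\tr\bigl(\bD^{-1}W_b\,\partial_\lambda\Phi_\lambda(b)\bigr)=\int_a^b\tr\bigl(\bH^{-1}\cG(\zeta,\zeta+)\bigr)\dd\zeta .
\]
This proves \eqref{trace} on $\CC_+$. By the first paragraph, $p$ is defined and harmonic on the whole resolvent set. This set is connected, so \eqref{trace} holds there.
\end{proof}

Next we recover $\Tsp$ and $\Ttr$ from $p$. Part (b) below is a form of the classical Weyl law. We include a proof that covers measurable $\bH$.

\begin{proposition}\label{prop:density}
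For all $\bW$ and $\bG$ as in Assumption~\ref{ass} the following holds.
\begin{itemize}
\item[\rm(a)] $\lim_{y\to\infty}\sup_{\omega\in\R}p(y+i\omega)=\Tsp$.
\item[\rm(b)] $\lim_{y\to\infty}p(y)=\Ttr$. In particular, $\Ttr\le\Tsp$.
\item[\rm(c)] If $\Delta$ has no zeros on $i\R$, then $p(y+i\,\cdot)=\mathsf P_y*p(i\,\cdot)$ for all $y>0$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $\bR_0,p_0$ belong to $\bA_0$, let $\bR_1$ belong to $\bA_1=\bA_0+\bG\bH$, and let $g$ be the norm of $\bG\bH$ on $\X$. For $y>0$,
\[
p_0(\lambda)=2y\|\bR_0(\lambda)\|_2^2=2\pi\sum_j\mathsf P_y(\omega-\omega_j).
\]
The operator $\bH(\bR-\bR_1)$ maps into the solutions of \eqref{ode}. Hence $\bR-\bR_1$ has rank at most $n$, and its norm is at most $2/y$. Moreover, $\bR_1-\bR_0=\bR_1\bG\bH\bR_0$ gives $\|\bR_1\|_2\le(1+g/y)\|\bR_0\|_2$ and $\|\bR_1-\bR_0\|_1\le g\|\bR_1\|_2\|\bR_0\|_2$. Therefore
\[
|p(\lambda)-p_0(\lambda)|\le\frac{4n}y+\frac gy\Bigl(1+\frac gy\Bigr)p_0(\lambda),
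\]
and it suffices to prove (a) and (b) for $p_0$.

(a) Since $|\mathsf P_y'|\le\mathsf P_y/y$, we have $\mathsf P_y\le e^{L/y}\,\mathsf P_y*(L^{-1}1_{[0,L]})$. Hence $p_0(\lambda)\le2\pi e^{L/y}N(L)/L$. Letting first $y\to\infty$ and then $L\to\infty$ bounds the upper limit by $\Tsp$. Conversely, integrating $p_0(y+i\,\cdot)$ over the $\sqrt L$-neighborhood of an interval of length $L$ gives
\[
(L+2\sqrt L)\sup_\omega p_0(y+i\omega)\ge2\pi N(L)\int_{-\sqrt L}^{\sqrt L}\mathsf P_y\dd\omega .
\]
Letting $L\to\infty$, we get $\sup_\omega p_0(y+i\omega)\ge\Tsp$ for every $y>0$.

(b) For constant $\bH$ the eigenfrequencies are $2\pi l\mu_j/(b-a)$ with $l\in\mathbb Z$ and $1\le j\le n$, and the claim follows from the convergence of Riemann sums. For a step function with $J$ steps, compare $\bA_0$ with the direct sum of the periodic operators on the steps. The resolvents differ by an operator of rank at most $nJ$ and norm at most $2/y$, so the claim holds again.

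In general, put $\varrho=\bH^{-1}$, let $y\ge1$, and let $\cG=(y\varrho-\bP\partial_\zeta)^{-1}$ on $L^2$ with the periodic condition. For $u=\cG f$ we have $y\int u^*\varrho u=\re\int u^*f$. Hence $\|u\|_{L^2}\le C\|f\|_{L^2}/y$, then $\|u'\|_{L^2}\le C\|f\|_{L^2}$, and
\[
\|u\|_{L^\infty}^2\le C\|u\|_{L^2}\|u\|_{H^1}\le C\|f\|_{L^2}^2/y .
\]
Here $C$ depends only on $c_0,c_1,\bP$ and $b-a$. It follows that $\int\|\cG(\zeta,s)\|^2\dd s\le C/y$ for all $\zeta$. The same holds for $\cG^*$, which arises by replacing $\bP$ with $-\bP$. Thus every bounded matrix function $V$ satisfies
\[
\|V\cG\|_2+\|\cG V\|_2\le Cy^{-1/2}\|V\|_{L^2}.
\]
Let $\tilde\varrho$ obey the same bounds as $\varrho$. Then $\cG-\tilde\cG=y\cG(\tilde\varrho-\varrho)\tilde\cG$ with $\|y\cG\|\le C$, and $\|\varrho^{1/2}-\tilde\varrho^{1/2}\|\le C\|\varrho-\tilde\varrho\|$ pointwise. We conclude that
\[
\bigl|p_0(y)^{1/2}-\tilde p_0(y)^{1/2}\bigr|\le\sqrt{2y}\,\bigl\|\varrho^{1/2}\cG\varrho^{1/2}-\tilde\varrho^{1/2}\tilde\cG\tilde\varrho^{1/2}\bigr\|_2\le C\|\varrho-\tilde\varrho\|_{L^2},
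\]
uniformly in $y\ge1$. Since $\Ttr$ is also continuous with respect to $\varrho\in L^2$, approximation by step functions proves (b).

(c) The function $p$ is nonnegative and harmonic on $\CC_+$ and continuous up to $i\R$. By the Herglotz representation it is the Poisson integral of its boundary values plus $cy$. Part (b) gives $c=0$.
\end{proof}

If the semigroup is exponentially stable, then $d$ has no zeros in $\overline{\CC_+}$, and
\[
\theta(\lambda)=d(\lambda)\big/\,\overline{d(-\bar\lambda)}
\]
is holomorphic near $\overline{\CC_-}$. By \eqref{trace},
\begin{equation}\label{phase}
\theta(i\omega)=e^{i\varphi(\omega)}\quad\text{with real }\varphi\text{ and }\varphi'(\omega)=p(i\omega).
\end{equation}
The next proposition expresses that $\theta$ annihilates $\bA$. The idea comes from the theory of weak contractions \cite[Chapter~VIII]{SNF} and from \cite{SN}. We give a direct proof.

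\begin{proposition}\label{prop:norm}
If $(\bT(t))_{t\ge0}$ is exponentially stable, then for all $t\ge0$ and $h\in\mathcal H^\infty$
\[
\|\bT(t)\|\le\operatorname*{ess\,sup}_{\omega\in\R}\bigl|e^{it\omega}-\theta(i\omega)h(i\omega)\bigr|.
\]
\end{proposition}

\begin{proof}
We first show that
\begin{equation}\label{left}
|\theta(\lambda)|\le1,\qquad\|\theta(\lambda)\bR(\lambda)\|\le1/|\re\lambda|,\qquad\lambda\in\CC_- .
\end{equation}
Fix $\omega$ such that $\Delta$ has no zeros on $\R+i\omega$, which excludes only countably many values. Write $R_s=\bR(s+i\omega)$. For $s\ge0$ the Cayley transform $Z_s=2sR_s-I$ is a contraction with inverse $-2sR_{-s}-I$. Its derivative is $Z_s'=-Z_sM_s$, where $M_s=R_s+R_{-s}$. Let
\[
Y_s=Z_s^*Z_s=I-2s(R_s+R_s^*)+4s^2R_s^*R_s .
\]
By Proposition~\ref{prop:trace}, $Y_s-I$ is continuously differentiable in trace norm. We have
\[
Y_s^{-1}Y_s'=-(M_s+M_s^*)-Y_s^{-1}\bigl(M_s^*(Y_s-I)-(Y_s-I)M_s^*\bigr).
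\]
The last term has trace zero, because $Y_s-I$ is of trace class and commutes with $Y_s^{-1}$. So the Fredholm determinant satisfies $(\log\det Y_s)'=-p(s+i\omega)-p(-s+i\omega)$. Since $Y_0=I$ and $p=2\partial_y\log|d|$, integration yields
\[
\det Y_s=\frac{|d(-s+i\omega)|^2}{|d(s+i\omega)|^2}=|\theta(-s+i\omega)|^2 .
\]
The eigenvalues of $Y_s$ lie in $(0,1]$. Hence $\det Y_s\le\|Z_s^{-1}\|^{-2}\le1$ and
\[
2s\|R_{-s}\|\le1+\|Z_s^{-1}\|\le2/|\theta(-s+i\omega)|.
\]
This is \eqref{left} on a dense set. The singularities of the meromorphic function $\theta\bR$ in $\CC_-$ are therefore removable, and \eqref{left} holds everywhere. By exponential stability $\bR$ is bounded on a half-plane $\{\re\lambda\geq-\varepsilon\}$, so $\theta\bR$ is bounded on $\overline{\CC_-}$.

Now let $E(\omega)=\frac1{2\pi}(\bR(i\omega)+\bR(i\omega)^*)\ge0$, and put $\bT(-t)=\bT(t)^*$ for $t>0$. The continuous integrable function $\langle\bT(\cdot)x,z\rangle$ has the Fourier transform $2\pi\langle E(\cdot)x,z\rangle$. For $z=x$ this transform is nonnegative, hence integrable, and $\int\langle Ex,x\rangle\dd\omega=\|x\|^2$. The Cauchy--Schwarz inequality and Fourier inversion give
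\begin{equation}\label{povm}
\int_\R|\langle Ex,z\rangle|\dd\omega\le\|x\|\|z\|,\qquad\langle\bT(t)x,z\rangle=\int_\R e^{it\omega}\langle Ex,z\rangle\dd\omega .
\end{equation}
For $x,z\in D(\bA)$ consider the bounded holomorphic function
\[
F(\lambda)=\theta(\lambda)\bigl(\langle\bR(\lambda)x,z\rangle+\langle x,\bR(-\bar\lambda)z\rangle\bigr),\qquad\lambda\in\CC_- .
\]
The identity $\lambda\bR(\lambda)x=x+\bR(\lambda)\bA x$ shows that $F=O(1/|\lambda|)$. Thus $F\in\mathcal H^2$, with boundary function $2\pi\theta\langle Ex,z\rangle$. For $\varepsilon>0$ the function $Fh/(1-\varepsilon\lambda)$ lies in $\mathcal H^1$, so its integral over $i\R$ vanishes. Dominated convergence gives $\int\theta h\langle Ex,z\rangle\dd\omega=0$. We subtract this from the second formula in \eqref{povm} and use the first one. Since $D(\bA)$ is dense, the claim follows.
\end{proof}

It remains to choose $h$. For general densities we use a multiplier construction in the spirit of Beurling and of Helson and Szeg\H o, cf.\ \cite[Chapter~IV]{Ga}.

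\begin{proposition}\label{prop:mult}
Let $\psi\in C^1(\R,\R)$ have a bounded derivative, and suppose that $\inf(\mathsf P_y*\psi')>0$ for some $y>0$. Then there is $h\in\mathcal H^\infty$ with $\|e^{i\psi}-h\|_{L^\infty}<1$.
\end{proposition}

\begin{proof}
Let $2\varepsilon=\inf(\mathsf P_y*\psi')$ and $B=\|\psi'\|_{L^\infty}$. Take an even $\kappa\in C_c^\infty(\R)$ with $\kappa\ge0$ and $\int\kappa=1$. Put $\kappa_L=L^{-1}\kappa(\cdot/L)$ and $\psi_L=\kappa_L*\psi$. As $L\to\infty$ we have $\|\kappa_L*\mathsf P_y-\kappa_L\|_{L^1}\to0$. Hence $\varepsilon\le\psi_L'\le B$ for large $L$, and $|\psi_L''|\le C/L$.

Choose a Schwartz function $\chi$ such that $\hat\chi(\xi)=\int\chi(s)e^{-i\xi s}\dd s$ is supported in $(0,\infty)$ and equals $1$ on $[\varepsilon,B]$. Then $\chi\in\mathcal H^1$, so $h_1=\chi*e^{i\psi_L}\in\mathcal H^\infty$. Taylor's formula gives
\[
\bigl|h_1e^{-i\psi_L}-1\bigr|=\bigl|h_1e^{-i\psi_L}-\hat\chi(\psi_L')\bigr|\le\frac C{2L}\int s^2|\chi(s)|\dd s .
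\]
Fix $L$ so large that this is at most $\frac12$.

We have $\psi-\psi_L=\ell*\psi'$, where $\ell(s)=1_{\{s>0\}}-\int_{-\infty}^s\kappa_L$ is bounded, odd and compactly supported. Its Hilbert transform $\tilde\ell$ lies in $L^2$ and is $O(s^{-2})$ at infinity. Thus $\ell+i\tilde\ell\in\mathcal H^1$, and $f=(\ell+i\tilde\ell)*\psi'\in\mathcal H^\infty$ satisfies $\re f=\psi-\psi_L$. The function
\[
w=e^{-i\psi}h_1e^{if}=e^{-\im f}\,h_1e^{-i\psi_L}
\]
is bounded, and $\inf\re w>0$. Therefore $\|1-cw\|_{L^\infty}<1$ for small $c>0$, and we take $h=c\,h_1e^{if}$.
\end{proof}

Under \eqref{B} there is an explicit choice of $h$. It is built from
\[
m(\lambda)=e^{-\Ttr\lambda/2}d(\lambda),\qquad\alpha=\inf_{\omega\in\R}|\Delta(i\omega)|,\qquad\beta=\sup_{\omega\in\R}|\Delta(i\omega)|.
\]
Note that $|m|=|d|=|\Delta|$ on $i\R$, and that $\beta<\infty$ by \eqref{strip}. For constant skew-Hermitian $\bG$, the equivalence in (a) below is \cite[Theorem~3.5]{TW}, and we follow the argument given there.

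\begin{proposition}\label{prop:B}
Suppose that \eqref{B} holds.
\begin{itemize}
\item[\rm(a)] The semigroup is exponentially stable if and only if $\alpha>0$. In this case $\bD^{-1}$ is bounded on $i\R$, and $\alpha\le|m|\le\beta$ on $\CC_+$.
\item[\rm(b)] The system with the absorbing condition is exponentially stable. Its resolvent $\Rab$ satisfies, for all $z\in\X$, $y\ge0$ and $\delta\in\{a,b\}$,
\[
\int_\R\|\Rab(y+i\omega)z\|_\X^2+\|(\bH\Rab(y+i\omega)z)(\delta)\|^2\dd\omega\le C\|z\|_\X^2 .
\]
\item[\rm(c)] $\Tsp=\Ttr$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) Since $\bD$ is bounded on $i\R$, we have $\alpha>0$ if and only if $\bD^{-1}$ exists and is bounded there. In this case \eqref{strip} and \eqref{green} bound $\bR(i\omega)$, and exponential stability follows.

Conversely, assume exponential stability and let $v\in\CC^n$. Since $\bW$ is onto, \eqref{strip} provides an affine function $\ell\colon[a,b]\to\CC^n$ with
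\[
W_b\Phi_{i\omega}(b)\ell(b)+W_a\ell(a)=\bD(i\omega)v,\qquad\|\ell\|_{C^1}\le C\|\bD(i\omega)v\|.
\]
Then $x=\bH^{-1}\Phi_{i\omega}(v-\ell)$ lies in $D(\bA)$, and $(i\omega-\bA)x=\bP\Phi_{i\omega}\ell'$. The resolvent bound and \eqref{strip} give $\|v\|\le C\|\bD(i\omega)v\|$, uniformly in $\omega$.

For the bounds on $m$, note that $\partial_y\log|d|=p/2\ge0$ gives $|d|\ge\alpha$ on $\CC_+$. So both $m$ and $1/m$ are of exponential type in $\CC_+$. By Proposition~\ref{prop:density}(b), $\log|m(y)|=o(y)$ as $y\to\infty$. The Phragm\'en--Lindel\"of principle \cite[Theorem~6.2.4]{Bo} now bounds $|m|$ and $1/|m|$ by their suprema on $i\R$.

(b) For $u=\Phi_{i\omega}v$ the left-hand side of \eqref{balance} vanishes. Hence $\|\uout\|\le\|\uin\|$ and $\|v\|=\|u(a)\|\le C\|\uin\|$. For the absorbing condition we have $\uin=\bD(i\omega)v$, so (a) gives exponential stability. Along a classical solution of this system with initial value $z$, we have $\uin=0$, and \eqref{balance} gives $\int_0^\infty\|\uout\|^2\dd t\le2\|z\|_\X^2$. The estimate follows from Plancherel's theorem. It extends to all $z\in\X$ by density and Fatou's lemma.

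(c) Apply (a) to the absorbing system. Cauchy's estimate gives $|p-\Ttr|\le2|m'/m|\le2\beta/(\alpha y)$ on $\CC_+$. Now use Proposition~\ref{prop:density}(a).
\end{proof}

\section{Consequences for long- and short-time behavior}\label{sec:main}

Our first theorem contains Theorem~\ref{thm:GR} and fixes its horizon.

\begin{theorem}\label{thm:main}
Let the pH system \eqref{pH} satisfy Assumption~\ref{ass} and \eqref{B}; the latter holds if $\bH$ has bounded variation. The following are equivalent.
\begin{itemize}
\item[\rm(i)] $(\bT(t))_{t\ge0}$ is exponentially stable.
\item[\rm(ii)] $\|\bT(\Ttr)\|<1$.
\item[\rm(iii)] There is $k>0$ such that \eqref{E} holds for every $T\ge\Ttr$, all $0\le\sigma<\tau\le T$ and both $\delta\in\{a,b\}$.
\item[\rm(iv)] \eqref{E} holds for some $k>0$, some $0\le\sigma<\tau\le T$ and some $\delta\in\{a,b\}$.
\end{itemize}
In particular, stability is decided by \eqref{E} with $\sigma=0$ and $\tau=T=\Ttr$. If the assertions hold, then $\alpha>0$ and
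\begin{equation}\label{rate}
\|\bT(j\Ttr)\|\le\Bigl(\frac{\beta^2-\alpha^2}{\beta^2+\alpha^2}\Bigr)^{j},\qquad j=1,2,\dots
\end{equation}
\end{theorem}

\begin{proof}
Assume (i). By Proposition~\ref{prop:B}(a) we have $\alpha>0$, and
\[
h(\lambda)=\frac2{\alpha^2+\beta^2}\,\overline{m(-\bar\lambda)}^{\,2}
\]
belongs to $\mathcal H^\infty$. On $i\R$ we have $\theta=e^{i\Ttr\omega}m/\overline m$, and therefore
\[
\bigl|e^{i\Ttr\omega}-\theta h\bigr|=\Bigl|1-\frac{2|\Delta(i\omega)|^2}{\alpha^2+\beta^2}\Bigr|\le\frac{\beta^2-\alpha^2}{\beta^2+\alpha^2}.
\]
Proposition~\ref{prop:norm} gives \eqref{rate}, and thus (ii). Clearly (ii) implies (i), and (iii) implies (iv).

For the remaining implications, let $z\in D(\bA)$ and put $\hat u=\bH\bR(\lambda)z$ and $\hat w=\bH\Rab(\lambda)z$. The difference solves \eqref{ode}, so
\begin{equation}\label{compare}
\hat u-\hat w=\Phi_\lambda v,\qquad\bD(\lambda)v=-W_b\hat w(b)-W_a\hat w(a)
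\end{equation}
for some $v\in\CC^n$. Note that $\hat u(\delta)$ is the Laplace transform of $t\mapsto(\bH\bT(t)z)(\delta)$.

Assume (i) and (ii), and take $z=x_0$ and $\lambda=i\omega$. By \eqref{compare}, \eqref{strip} and Proposition~\ref{prop:B}(a), we have $\|\hat u(\delta)\|\le C(\|\hat w(a)\|+\|\hat w(b)\|)$. Plancherel's theorem and Proposition~\ref{prop:B}(b) give, for $T\ge\Ttr$,
\[
\int_0^\infty\|u(t,\delta)\|^2\dd t\le C\|x_0\|_\X^2\le\frac{C}{1-\|\bT(\Ttr)\|^2}\bigl(\|x_0\|_\X^2-\|x(T)\|_\X^2\bigr).
\]
This proves (iii).

Assume (iv). Put $s=\tau-\sigma$ and $J=\lceil T/s\rceil$. We apply \eqref{E} to the initial values $x(js)$ and sum over $j\ge0$. Since the energy does not increase,
\[
k\int_\sigma^\infty\|u(t,\delta)\|^2\dd t\le\sum_{j\ge0}\bigl(\|x(js)\|_\X^2-\|x((j+J)s)\|_\X^2\bigr)\le J\|x_0\|_\X^2 .
\]
Take $z=x(\sigma)$ and $0<y\le1$. By \eqref{compare} and \eqref{strip},
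\[
\|\bR(\lambda)z\|_\X\le\|\Rab(\lambda)z\|_\X+C\|\hat u(\delta)\|+C\|\hat w(\delta)\|.
\]
We square this and integrate over $\omega$. Plancherel's theorem and Proposition~\ref{prop:B}(b) give $\int_0^\infty e^{-2yt}\|\bT(t)z\|_\X^2\dd t\le C\|x_0\|_\X^2$, with $C$ independent of $y$ and $x_0$. Letting $y\to0$, we obtain $\int_0^\infty\|x(t)\|_\X^2\dd t\le C\|x_0\|_\X^2$. By contractivity $t\|\bT(t)\|^2\le C$, and (i) follows.
\end{proof}

Without \eqref{B}, the role of $\Ttr$ is taken by $\Tsp$.

\begin{theorem}\label{thm:rough}
Let the pH system \eqref{pH} satisfy Assumption~\ref{ass}, and let $\Tsp<t<\infty$. Then the semigroup is exponentially stable if and only if $\|\bT(t)\|<1$.
\end{theorem}

\begin{proof}
Only necessity needs a proof, so assume exponential stability. By Proposition~\ref{prop:density}(a) there is $y>0$ with $\sup_\omega p(y+i\omega)<t$. By Proposition~\ref{prop:trace}, $\|\bR(y+i\omega)\|_2$ is bounded in $\omega$. The same is true of $\bR(i\omega)=\bR(y+i\omega)(I+y\bR(i\omega))$. Hence
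\[
p(i\omega)=p(y+i\omega)+2y\re\tr\bigl(\bR(i\omega)\bR(y+i\omega)\bigr)
\]
is bounded. By \eqref{phase} and Proposition~\ref{prop:density}(c), the function $\psi(\omega)=t\omega-\varphi(\omega)$ satisfies the hypotheses of Proposition~\ref{prop:mult}. With $h$ from that proposition, Proposition~\ref{prop:norm} gives $\|\bT(t)\|\le\|e^{i\psi}-h\|_{L^\infty}<1$.
\end{proof}

We turn to short times. For skew-symmetric $\bG$ and $\bH\in C^1$, it is shown in \cite[Proposition~4]{GR} by finite speed of propagation that $\|\bT(t)\|=1$ for small $t$. The next theorem gives an explicit interval, which grows with the total travel time. It is related to Landau's necessary density conditions \cite{La}.

\begin{theorem}\label{thm:short}
Let the pH system \eqref{pH} satisfy Assumption~\ref{ass} with $\bG=-\bG^*$ and $r\ge1$ dampers. Then
\[
\|\bT(t)\|=1\qquad\text{for }0\le t<\Tsp/r .
\]
If the semigroup is exponentially stable, then $\Tsp<\infty$ and
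\[
\Ttr/r\le\Tsp/r\le\inf\{t\ge0:\|\bT(t)\|<1\}\le\Tsp .
\]
For $r=1$ the infimum thus equals $\Tsp$. If in addition \eqref{B} holds, it equals $\Ttr$ and is attained.
\end{theorem}

\begin{proof}
Suppose that $\|\bT(t)\|<1$. We show that $\Tsp\le rt$. All other claims then follow from Theorems~\ref{thm:main} and~\ref{thm:rough} and Propositions~\ref{prop:density}(b) and~\ref{prop:B}(c).

Choose $S\in\CC^{r\times n}$ with $S^*S=\frac12(\bm1_n-\bK^*\bK)$, and put $(Vx_0)(s)=S\uout(s)$ for $x_0\in D(\bA)$. By \eqref{balance},
\[
\|x_0\|_\X^2-\|x(s)\|_\X^2=\|Vx_0\|_{L^2(0,s)}^2 ,\qquad s\ge0.
\]
So $V$ extends to a contraction $\X\to L^2((0,\infty),\CC^r)$ with $V\bT(s)x=(Vx)(\cdot+s)$. The map $V_tx=(Vx)|_{(0,t)}$ is bounded below, and hence an isomorphism onto a closed subspace $\mathcal M$ of $L^2((0,t),\CC^r)$.

For $\lambda\in\CC_+$ and $0<s<t$ we have
\[
(V_t\bR(\lambda)x)(s)=\int_s^te^{-\lambda(s'-s)}(V_tx)(s')\dd s'+e^{-\lambda(t-s)}\int_t^\infty e^{-\lambda(s'-t)}(Vx)(s')\dd s' .
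\]
The first term is $J_\lambda V_tx$, where $J_\lambda$ is a Volterra operator with $\|J_\lambda\|_2^2\le rt/(2y)$. The second term defines an operator of rank at most $r$ and norm at most $1/(2y)$. Recall from the proof of Proposition~\ref{prop:density} that $\bR_1-\bR$ has rank at most $n$ and norm at most $2/y$. Thus, as an operator on $\mathcal M$,
\[
\|V_t\bR_1(\lambda)V_t^{-1}\|_2\le\sqrt{rt/(2y)}+C/y,
\]
with $C$ independent of $\lambda$.

Since $\bG=-\bG^*$, the operator $\bA_1$ is skew-adjoint and has an orthonormal basis $(e_j)$ of eigenvectors. The Gram--Schmidt process applied to $(V_te_j)$ gives an orthonormal basis of $\mathcal M$. In this basis $V_t\bR_1V_t^{-1}$ is triangular, with the eigenvalues of $\bR_1$ on the diagonal. Therefore $\|\bR_1\|_2\le\|V_t\bR_1V_t^{-1}\|_2$, and
\[
\tr\bigl(\bR_1(\lambda)+\bR_1(\lambda)^*\bigr)=2y\|\bR_1(\lambda)\|_2^2\le\bigl(\sqrt{rt}+Cy^{-1/2}\bigr)^2 .
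\]
Proposition~\ref{prop:density}(a), applied to $\bA_1$, yields $\Tsp\le rt$.
\end{proof}

\begin{remark}
Stable systems with $r=1$ exist for every $n$. Take $\bP=\bm1_n$, $\bG=0$, a diagonal $\bH$, and the conditions $u_1(b)=0$ and $u_j(b)=u_{j-1}(a)$ for $j\ge2$. Then $\Delta(\lambda)=e^{\Ttr\lambda}$ and $\alpha=\beta=1$. Hence $\|\bT(t)\|=1$ for $t<\Ttr$, while \eqref{rate} gives $\bT(\Ttr)=0$.
\end{remark}

\section{Application to vibrating strings}\label{sec:strings}

A network of strings with mass densities $\rho_j$ and elastic moduli $E_j$ is a pH system with $\bG=0$ and block diagonal $\bP$ and $\bH$, whose blocks are
\[
\begin{pmatrix}0&1\\1&0\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}1/\rho_j&0\\0&E_j\end{pmatrix}.
\]
Here $\Ttr=2L$, where $L=\sum_j\int_a^b\sqrt{\rho_j/E_j}\dd\zeta$. Let the coefficients have bounded variation, and let the coupling satisfy Assumption~\ref{ass} with $r\geq1$ dampers. Whatever the shape of the network, it is exponentially stable if and only if $\|\bT(2L)\|<1$, and $\|\bT(t)\|=1$ for $t<2L/r$. The network of four strings that is proved stable in \cite[Section~5]{GR} has $r=2$. Its norm therefore equals one for $t<L$ and is less than one at $t=2L$.

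We now show that even for one string the travel time is no longer the right horizon when the coefficients are rough. Let $\eta\in C([0,1],\R)$ with $\eta(0)=0$. Consider the string on $[0,1]$ with $\rho=E=e^{2\eta}$ and $u=(v,F)$, which is fixed at the left end and damped at the right end:
\begin{equation}\label{string}
v(0)=0,\qquad F(1)=-e^{2\eta(1)}v(1).
\end{equation}
For every $\eta$ we have $r=1$ and $\Ttr=2$.

\begin{proposition}\label{prop:string}
For every $\Lambda>0$ there is a function $\eta$, H\"older continuous of every order less than one, such that the string \eqref{string} is exponentially stable and $\Lambda\le\Tsp<\infty$. In particular, $\|\bT(t)\|=1$ for all $t<\Lambda$.
\end{proposition}

Coefficients that oscillate on a sequence of scales were used by Castro and Zuazua \cite{CZ} to destroy observability. Here the oscillations must delay the waves without trapping them. To design them we use an inverse theorem for the Dirac system
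\begin{equation}\label{dirac}
w_+'=\lambda w_+-qw_-,\qquad w_-'=-\lambda w_--\bar qw_+,\qquad w_\pm(0)=1,
\end{equation}
with complex $q\in L^2(0,1)$. Its Jost function is $e^{-\lambda}w_+(1,\lambda)$. Korotyaev and Mokeev \cite{KM} proved, in the variable $z=i\lambda$, that every function
\begin{equation}\label{jost}
1+\int_0^2g(s)e^{-\lambda s}\dd s,\qquad g\in L^2(0,2),\quad\sup\operatorname{supp}g=2,
\end{equation}
without zeros in $\overline{\CC_+}$ is the Jost function of some $q\in L^2(0,1)$.

\begin{proof}[Proof of Proposition~\ref{prop:string}]
\emph{Step 1: reduction to \eqref{dirac}.} Let $(v,F)$ solve \eqref{ode} with initial value $(0,1)$, and put $w_\pm=e^{-\eta}F\pm e^\eta v$. Then $d=\Delta$ is a constant multiple of $w_+(1,\cdot)$. It has no zeros on $i\R$, since there $F$ is real, $v$ is imaginary and $(v,F)\ne0$. If $\eta$ is smooth, then $w_\pm$ solve \eqref{dirac} with $q=\eta'$, and by \eqref{trace} the value $p(i\omega)$ equals
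\[
\Pi_q(\omega):=2\re\frac{\partial_\lambda w_+(1,i\omega)}{w_+(1,i\omega)}.
\]
This definition makes sense for complex $q$ as well, because $w_-(\zeta,\lambda)=\overline{w_+(\zeta,-\bar\lambda)}$ implies $w_+\neq0$ for $\lambda\in i\R$. For real $q$ the function $\Pi_q$ is even. From $(w_-\partial_\lambda w_+-w_+\partial_\lambda w_-)'=2w_+w_-$ we obtain, with $\xi=e^{-i\omega\zeta}w_+$,
\[
\Pi_q(\omega)=\frac{2\int_0^1|\xi|^2\dd\zeta}{|\xi(1)|^2},\qquad\xi'=-qe^{-2i\omega\zeta}\,\bar\xi,\quad\xi(0)=1 .
\]
Let $\|q\|_{L^1},\|\tilde q\|_{L^1}\le B$. Then $e^{-B}\le|\xi|,|\tilde\xi|\le e^B$. We subtract the integral equations for $\xi$ and $\tilde\xi$, integrate by parts in the term containing the difference of the coefficients, and apply Gronwall's lemma. This gives
\begin{equation}\label{avg}
|\Pi_q(\omega)-\Pi_{\tilde q}(\tilde\omega)|\le C_B\sup_{0\le\zeta\le1}\Bigl|\int_0^\zeta\bigl(qe^{-2i\omega s}-\tilde qe^{-2i\tilde\omega s}\bigr)\dd s\Bigr|.
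\end{equation}

\emph{Step 2: one frequency band.} Fix an integer $N\ge\Lambda+3$ and put $C_N=7+2\pi N$. We claim that for each $k\in\mathbb N$ there is a smooth $q_k$ with
\begin{equation}\label{band}
\Pi_{q_k}\le C_N\ \text{ on }\R,\qquad\Pi_{q_k}\ge N-2\ \text{ on }[0,k].
\end{equation}
Let $m_0(\lambda)=1+\frac14\int_0^2e^{-\lambda s}\dd s$. On $\overline{\CC_+}$ we have $|m_0|\ge\frac12\ge|m_0'|$. The function $m_0$ is nonconstant, of exponential type, and tends to $1$ along $i\R$. By Hadamard's theorem it has infinitely many zeros, all in $\CC_-$. Choose distinct zeros $\lambda_1,\dots,\lambda_{kN}$ of such large modulus that the positive sum $\sum_j2\re(i\omega-\lambda_j)^{-1}$ is at most $1$ for $\omega\in[0,k]$. Put
\[
m_k(\lambda)=m_0(\lambda)\prod_{j=1}^{kN}\frac{\lambda+1-ij/N}{\lambda-\lambda_j}.
\]
This function is entire and has no zeros in $\overline{\CC_+}$. The product is $1+O(1/|\lambda|)$, so $m_k$ has the form \eqref{jost} by the Paley--Wiener theorem. Hence it is the Jost function of some $q$, and
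\[
\Pi_q(\omega)=\Bigl(2+2\re\frac{m_0'}{m_0}(i\omega)\Bigr)+\sum_{j=1}^{kN}\frac2{1+(\omega-j/N)^2}-\sum_{j=1}^{kN}\re\frac2{i\omega-\lambda_j}.
\]
The bracket lies in $[0,4]$. The first sum is at most $2+2\pi N$ on $\R$ and at least $N$ on $[0,k]$. By \eqref{avg}, a smooth function $q_k$ close enough to $q$ in $L^1$ satisfies \eqref{band}.

\emph{Step 3: superposition.} Put $f_0=0$, $\Omega_0=0$ and
\[
f_k=f_{k-1}+2\re\bigl(q_ke^{2i\Omega_k\zeta}\bigr),\qquad\eta_k(\zeta)=\int_0^\zeta f_k\dd s .
\]
The norm $\|f_k\|_{L^1}$ is bounded independently of $\Omega_k$, and
\[
f_ke^{-2i\omega\zeta}=f_{k-1}e^{-2i\omega\zeta}+q_ke^{-2i(\omega-\Omega_k)\zeta}+\bar q_ke^{-2i(\omega+\Omega_k)\zeta}.
\]
For $0\le\omega\le\Omega_k/2$ the last two terms have primitives of size $O(1/\Omega_k)$, uniformly in $\omega$. For $\omega\ge\Omega_k/2$ this holds for the first and the last term. By \eqref{avg} we can choose $\Omega_k\ge2(\Omega_{k-1}+k)$ so large that
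\begin{align*}
|\Pi_{f_k}(\omega)-\Pi_{f_{k-1}}(\omega)|&\le2^{-k}&&\text{for }0\le\omega\le\Omega_k/2,\\
|\Pi_{f_k}(\omega)-\Pi_{q_k}(\omega-\Omega_k)|&\le2^{-k}&&\text{for }\omega\ge\Omega_k/2 .
\end{align*}
The function $\eta_k-\eta_{k-1}$ is $O(1/\Omega_k)$, and its derivative is bounded independently of $\Omega_k$. So we can also arrange that its H\"older norm of order $k/(k+1)$ is at most $2^{-k}$. Then $\eta_k$ converges to some $\eta$ in every H\"older norm of order less than one.

Since $\Pi_0=2$, induction and evenness give $\Pi_{f_k}\le C_N+1$ on $\R$. They also give $\Pi_{f_k}\ge N-3$ on $[\Omega_j,\Omega_j+j]$ for $1\le j\le k$. The solutions of \eqref{ode} for $\eta_k$ converge to those for $\eta$, locally uniformly in $\lambda$. As the limit of $w_+(1,\cdot)$ has no zeros on $i\R$, the string with coefficient $\eta$ satisfies
\[
p(i\omega)\le C_N+1\ \text{ on }\R,\qquad p(i\omega)\ge\Lambda\ \text{ on }[\Omega_j,\Omega_j+j]\text{ for all }j\geq1 .
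\]
By Proposition~\ref{prop:density}(c) and (a), we get $p\le C_N+1$ on $\CC_+$ and $\Lambda\le\Tsp\le C_N+1$. Proposition~\ref{prop:trace} gives $2y\|\bR(y+i\omega)\|^2\le C_N+1$. For $y=1/(2C_N+2)$ this means $y\|\bR(y+i\omega)\|\le\frac12$, and a Neumann series yields $\|\bR(i\omega)\|\le1/y$. So the string is exponentially stable. The last claim follows from Theorem~\ref{thm:short}.
\end{proof}

\section{Conclusion}\label{sec:concl}

Under condition \eqref{B}, the boundary energy criterion of \cite{GR} has to be checked on one horizon only, the total travel time, and the contraction achieved at that time is bounded in terms of a determinant. For measurable densities with finite spectral time, the norm at any later time decides exponential stability. For stable systems with one damper and no interior damping, these thresholds are exact. We have not determined where the norm first drops inside $[\Tsp/r,\Tsp]$ when $r\ge2$, and our results give no horizon for systems with interior damping and $\Tsp=\infty$.

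\end{document}
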